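# Online Leader Selection in Unknown Time-Varying Networks: Guarantees for the Actual Convergence Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leader agents can steer a consensus network to a desired state, but the best leaders depend on a topology that may change unpredictably. We consider selecting $k$ leaders among $n$ agents in each round, when the topology of a round is revealed only afterwards. The topologies are arbitrary weighted directed graphs that do not depend on the algorithm's random choices. The existing guarantee for this problem bounds an average of one-round errors and does not imply convergence. We give a randomized algorithm, polynomial-time for each fixed $\varepsilon>0$, that controls the actual error. Suppose that, in hindsight, time can be cut into windows of any lengths on which one fixed set of $k$ leaders contracts the worst-case error by factors $\gamma_1,\gamma_2,\ldots$. Then the expected error of the algorithm is at most $e^R\prod_j\big(1/e+(1-1/e)\gamma_j\big)^{1-\varepsilon}$. Here $R=O_\varepsilon(k^2\log^4 n)$ is independent of the horizon, the weights and the windows. Unless NP = RP, no polynomial-time algorithm improves the factor $1/e+(1-1/e)\gamma$. We also show that a comparison with the final error alone is impossible, even with unlimited computation. Convergence rates follow for uniformly convergent, undirected, and stationary ergodic networks.

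## I. Introduction

In a leader-follower system, a few agents hold a desired state and the others repeatedly average the states of their neighbors. Classical results give connectivity conditions under which the followers converge despite changing links [2], [3]. The speed of convergence depends on the leaders, who must often be appointed before the future links are known.

Clark, Alomair, Bushnell and Poovendran [1] related the convergence error to an absorbed random walk. For a static network they showed that greedy selection achieves an error bound of at most $(1-1/e)f^*+f_{\max}/e$, where $f^*$ is the optimal bound and $f_{\max}$ is the bound for the worst single leader. For unknown topologies they proposed to redraw the leaders in every round with an experts algorithm. Their analysis of that algorithm concerns the average of the one-round errors. This average need not tend to zero, and the leaders that minimize it can fail to produce convergence (Section III-B).

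The actual error is the norm of a product of matrices, which raises three difficulties. A good leader set may need many rounds to reduce this norm at all. The number of rounds is unknown, varies over time, and differs between leader sets. Finally, in a directed network the future topology decides which of the present errors will matter.

In this paper we bound the actual error for every topology sequence that is independent of the algorithm's random choices. No connectivity, symmetry, or bound on the weights is assumed. Our contributions are as follows.

- We give an online algorithm with $k$ leaders, polynomial-time for fixed $\varepsilon$. Let $f_T$ be its worst-case error over a time interval $T$, and let $f_I(S)$ be the error of a fixed leader set $S$ over a window $I$. For every $T$, every $S$ with $|S|\le k$, and every family of disjoint windows in $T$,
$$
\mathbf E f_T\le e^{R}\prod_I\Big(\frac1e+\Big(1-\frac1e\Big)f_I(S)\Big)^{1-\varepsilon},\qquad R=O_\varepsilon(k^2\log^4n).\tag{1}
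$$
A guarantee of the same form as the static one in [1] therefore compounds over windows that the algorithm never sees. With $\beta k$ leaders, $1/e$ is replaced by $e^{-\beta}$.
- We prove that the factor in (1) is optimal for polynomial-time algorithms unless NP = RP. Unconditionally, no online algorithm with one leader guarantees more than a fraction $6/n$ of the decay exponent of the best final error, and $R$ must be $\Omega(k)$ when $n\ge4k^2$.
- We derive rates for three classes of networks. In particular, on every stationary ergodic topology process, a single algorithm with $k$ leaders almost surely matches the decay rate of the mean error under the best $k$ fixed leaders, when each of those is available independently in each round with probability $1-1/e$.

Section II reviews related work, and Section III describes the model. Section IV contains the lower bounds, the algorithm and its analysis. Section V derives the convergence rates, and Section VI concludes.

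## II. Related Work

The closest work is [1]. We take from it the online model and the random walk representation. Its online guarantee rests on the algorithm of Streeter and Golovin [9], which applies to a sum of submodular rewards.

For known static networks, there are exact algorithms on paths and rings [4] and convex methods for directed networks [5]. Leader switching has been studied for formation tracking [6] and pinning control [7], and node centrality has been studied in Markov-switching networks [8]. To our knowledge, no earlier work compares the actual error of online leader selection with that of the best leaders in hindsight for arbitrary topology sequences.

Our problem is one of online learning in which actions have lasting effects. Regret bounds for such problems are impossible in general [15]. In online control they are typically obtained from known stability parameters, which limit the memory of the system [16]–[18]. Switching controllers [17], [18] also keep one weight per candidate, which here would mean $\binom nk$ weights. We assume no stability parameters, and our additive term does not grow with time.

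Several of our tools are known:

- multiplicative weights [10] with fixed share [11];
- Poisson rounding of coverage functions [12];
- increasing weights, as in online set cover [13];
- dyadic time intervals, as in strongly adaptive learning [14];
- the Gibbs variational inequality.

The new step is a two-level scheme. Time is divided into phases according to the algorithm's own progress, and a small part of the budget prevents any leader set from getting far ahead within one phase. Our computational lower bound uses Feige's theorem on maximum coverage [19].

## III. System Model and Preliminaries

### A. System Model

The nodes form a set $V=\{1,\dots,n\}$ with $n\ge2$. Time is divided into rounds $m=1,2,\dots$ of arbitrary durations. The weights $W_{ij}(t)\ge0$ are piecewise constant, with finitely many pieces in each round. The model of [1] is the case of one piece per round.

A leader set $S_m$ is chosen at the start of round $m$. Each leader sets its state to the desired value $x^*$ and holds it during the round. Each follower obeys
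$$
\dot x_i(t)=\sum_jW_{ij}(t)\,\big(x_j(t)-x_i(t)\big).
$$
Round $m$ therefore multiplies the error vector $\mathbf x-x^*\mathbf 1$ by a substochastic matrix $\Phi_m(S_m)$. Let $L_S$ be the Laplacian with the rows and columns of $S$ removed. For one piece of duration $\delta$, the matrix $\Phi_m(S)$ equals $e^{-\delta L_S}$ on the followers and is zero elsewhere. For several pieces it is the product of these matrices.

An *online algorithm* chooses $S_m$ using the weights of rounds $1,\dots,m-1$. The topology sequence is fixed in advance. Random topologies that are independent of the algorithm's coins are covered by conditioning.

### B. Definition of Convergence Error

Let $\|\cdot\|$ denote the maximum absolute row sum. All intervals below consist of consecutive rounds.

**Definition 1.** The convergence error over $T=[a,b]$ is
$$
f_T=\|\Phi_b(S_b)\cdots\Phi_a(S_a)\|.
$$
We write $f_T(S)$ when $S_m=S$ throughout $T$, and $f_m(S)$ when $T=\{m\}$.

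Thus $f_T$ is the worst-case ratio of final to initial $l^\infty$ error. The final $l^p$ error studied in [1] is at most $n^{1/p}f_T$ times the initial $l^\infty$ error.

One-round errors can be a poor guide to $f_T$. Take a root that listens to no one, a hub that listens to the root, and $n-2$ leaves that listen to the hub, with unit weights and unit rounds. Starting from unit errors, the total error after one round is $1+(n-2)/e$ if the hub leads, $(2n-3)/e$ if the root leads, and $n-1$ if a leaf leads. For $n\ge4$ the hub is best. Yet $f_{[1,r]}=1$ when the hub leads, whereas $f_{[1,r]}=(1+r)e^{-r}$ when the root leads.

### C. Random Walks and Randomized Leaders

Fix $T=[a,b]$. Start a walk at node $i$ at the end of round $b$ and run it backward in time, jumping from $j$ to $j'$ at rate $W_{jj'}(t)$. Let $A_m\ne\emptyset$ be the set of nodes it visits during round $m$. The standard representation of a killed Markov chain gives
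$$
\big(\Phi_b(S_b)\cdots\Phi_a(S_a)\mathbf 1\big)_i=\Pr\nolimits_i\big(A_m\cap S_m=\emptyset\text{ for all }m\in T\big).\tag{2}
$$

An *intensity* is a vector $w\in\mathbb R_{\ge0}^V$. We write $w(A)=\sum_{v\in A}w(v)$ and call $w(V)$ its *mass*. For a sequence of intensities $y=(y_m)$, define
$$
u_T(i;y)=\mathbf E_i\exp\Big(-\sum_{m\in T}y_m(A_m)\Big),\qquad \ell_T(y)=-\ln\max_i u_T(i;y).
$$
A single intensity stands for the constant sequence. By (2), $u_T(i;y)$ is the mean error at $i$, from unit initial errors, when each node $v$ leads in round $m$ independently with probability $1-e^{-y_m(v)}$.

**Lemma 1.**

(a) $\ell_T(y)$ is nonnegative and nondecreasing in $y$. For disjoint subintervals $I$ of $T$, we have $\ell_T(y)\ge\sum_I\ell_I(y)$.

(b) $\ell_T(cy)\ge c\,\ell_T(y)$ for $c\in[0,1]$.

(c) Suppose every $y_m$ has mass at most an integer $K$. Form $S_m$ by $K$ draws, each of which gives $v$ with probability $y_m(v)/K$ and gives no node with the remaining probability. If all draws are independent, then $\mathbf Ef_T\le ne^{-\ell_T(y)}$.

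(d) For $\beta\ge0$, $e^{-\ell_T(\beta\mathbf 1_S)}\le e^{-\beta}+(1-e^{-\beta})f_T(S)$.

*Proof.* Let $\Psi_m(w)_{ij}$ be the expectation of $e^{-w(A_m)}$, on the event of ending at $j$, for a walk through round $m$ started at $i$. These matrices are substochastic, and the Markov property gives
$$
e^{-\ell_T(y)}=\|\Psi_b(y_b)\cdots\Psi_a(y_a)\|.
$$
Part (a) follows from the definition and submultiplicativity. Part (b) is Jensen's inequality for $x\mapsto x^c$.

For (c), the set $S_m$ misses a given set $A$ with probability $(1-y_m(A)/K)^K\le e^{-y_m(A)}$. Apply this in (2) and bound the maximum over $i$ by the sum. For (d), a path that meets $S$ has weight at most $e^{-\beta}$. ∎

## IV. Leader Selection Under Unknown Topologies

We first define the benchmark and give two lower bounds that explain its form. We then describe the subroutines, the algorithm and its analysis.

### A. Problem Formulation

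The algorithm may use $K$ leaders per round and is compared with fixed sets of $k$ leaders, where $1\le k\le K\le n$. Put $\beta=K/k$. The main case is $\beta=1$.

**Definition 2.** Fix a cap $D\ge1$. The *score* of $S$ on an interval $I$ is $b_I(S)=\min\{D,\ell_I(\beta\mathbf 1_S)\}$. The *benchmark exponent* is
$$
\Gamma_T(S)=\max\sum_I b_I(S),
$$
where the maximum is over all families of disjoint subintervals $I$ of $T$, called *windows*.

The windows are chosen in hindsight and may depend on $S$. If $D\ge\beta$, Lemma 1(d) shows that every family of windows satisfies
$$
e^{-\Gamma_T(S)}\le\prod_I\big(e^{-\beta}+(1-e^{-\beta})f_I(S)\big).\tag{3}
$$
Our goal is to achieve nearly the exponent $\Gamma_T(S)$ for all $T$ and all $|S|\le k$.

### B. Lower Bounds

The first bound holds regardless of running time. Part (a) rules out a comparison with the final error alone. Part (b) shows that the term $R$ in (1) must be $\Omega(k)$.

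**Theorem 1.** Consider any randomized online algorithm that uses at most $k$ leaders per round.

(a) If $k=1$ and $3$ divides $n$, then for every $r$ there are a topology sequence and a node $s$ with $f_{[1,r]}(\{s\})\le e^{-r}$ and $\mathbf Ef_{[1,r]}\ge e^{-6r/n}$.

(b) If $n\ge4k^2$, there are a sequence of $k$ rounds and a set $S$ with $|S|\le k$ such that $f_m(S)\le1/2$ in every round and $\mathbf Ef_{[1,k]}\ge1/4$.

The second bound concerns the factor in (1). Call a sequence *$\gamma$-contracting* if each round has a single topology and some $S$ with $|S|\le k$ satisfies $f_m(S)\le\gamma$ for all $m$.

**Theorem 2.** Fix $\gamma\in(0,1)$ and a polynomial $p$. Suppose a randomized polynomial-time online algorithm, given $k$, uses at most $k$ leaders per round. Suppose it meets one of the following guarantees for all $r$ on all $\gamma$-contracting sequences:

(a) $\mathbf Ef_{[1,r]}\le e^{p(n)}(\gamma')^r$, for a positive constant $\gamma'<1/e+(1-1/e)\gamma$;

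(b) $f_{[1,r]}\le e^{p(n)}\gamma^{cr}$ with probability at least $1/2$, for a constant $c>1-1/e$.

Then NP = RP.

Both proofs are in the appendix. Part (a) of Theorem 2 matches (1) for every $\gamma$. Part (b) shows that, as $\gamma\to1$, the rate in (1) is optimal for the typical error as well as for the expected error.

### C. Sensitivity Subroutines

The algorithm learns from the walks that its own leaders fail to absorb. Given $T$ and $y$, let $Y=\sum_{m\in T}y_m(A_m)$, and let $\chi_v$ be the number of rounds $m\in T$ with $v\in A_m$. Put
$$
\nu_v(i)=\frac{\mathbf E_i[\chi_ve^{-Y}]}{u_T(i;y)}.
$$
A vector $N$ is a *$\xi$-probe* of $T$ if, for some node $i$,
$$
-\ln u_T(i;y)\le\ell_T(y)+\frac\xi2\quad\text{and}\quad\nu_v(i)\le N_v\le\nu_v(i)+\frac{\xi}{2K}\ \text{ for all }v.
$$

**Lemma 2.** Suppose every $y_m$ has mass at most $K$, and let $N$ be a $\xi$-probe of $T$. There is a number $\kappa\ge0$ such that
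$$
\kappa+\langle w,N\rangle\le\ell_T(y)+\xi\qquad\text{if }0\le w\le y_m\text{ for all }m\in T,\tag{4}
$$
$$
\ell_T(w)\le\kappa+\langle w,N\rangle\qquad\text{for every intensity }w.\tag{5}
$$

*Proof.* Let $\mu$ be the path law with density $Z=e^{-Y}/u_T(i;y)$ with respect to $\Pr_i$. Then $\nu_v(i)=\mathbf E_\mu\chi_v$. Take the relative entropy
$$
\kappa=\mathbf E_\mu\ln Z=-\mathbf E_\mu Y-\ln u_T(i;y)\ge0.
$$
If $w\le y_m$ throughout $T$, then $\langle w,N\rangle\le\mathbf E_\mu Y+\xi/2$, which gives (4). For any intensity $w$, Jensen's inequality gives
$$
e^{-\ell_T(w)}\ge\mathbf E_ie^{-\langle w,\chi\rangle}=\mathbf E_\mu e^{-\langle w,\chi\rangle-\ln Z}\ge e^{-\langle w,\nu(i)\rangle-\kappa}.
$$
Since $\nu(i)\le N$, this proves (5). ∎

Fix $\varepsilon\in(0,1/7]$ and put
$$
B=D/\varepsilon,\qquad P=\lceil4nB/\varepsilon\rceil.
$$
From now on $y$ denotes the intensities played by the algorithm. We use two subroutines on intervals of at most $P$ rounds.

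- *Stop*$(T)$ must answer yes if $\ell_T(y)\ge B+1$ and no if $\ell_T(y)<B$.
- *Probe*$(T)$ always returns a nonnegative vector, which must be a $(1/P)$-probe whenever $\ell_T(y)\le B+1$. For the empty interval it returns $0$, and we take $\kappa=0$.

**Lemma 3.** Each subroutine can be implemented, with failure probability at most $\delta\le1/2$, using $\mathrm{poly}(n,e^B)\ln(1/\delta)$ arithmetic operations and evaluations of the matrices $\Phi_m(\cdot)$, $m\in T$.

*Proof.* Draw simulated sets $Z_m$ that contain each $v$ independently with probability $1-e^{-y_m(v)}$. By (2), the number $(\Phi_b(Z_b)\cdots\Phi_a(Z_a)\mathbf 1)_i\in[0,1]$ has mean $u_T(i;y)$. Its decrease when $v$ is added to $Z_m$ lies in $[0,1]$ and has mean $\mathbf E_i[\mathbf 1_{\{v\in A_m\}}e^{-Y}]$. Summing these means over $m$ gives the numerator of $\nu_v(i)$.

Estimate all these means to additive accuracy $e^{-B}/\mathrm{poly}(n,P)$. By Hoeffding's inequality, the stated number of operations suffices. This accuracy decides *Stop*.

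For *Probe*, choose the node $i$ with the largest estimate of $u_T(i;y)$. If $\ell_T(y)\le B+1$, this node meets the first condition of a probe and has $u_T(i;y)\ge e^{-B-2}$. Each ratio $\nu_v(i)\le P$ is then known to within $1/(4KP)$. Return its estimate plus $1/(4KP)$. ∎

### D. Leader Selection Algorithm

The algorithm works in *phases*. A phase ends when the algorithm's own exponent over it reaches about $B$. The *body* of a phase is the phase without its last round.

Most of the budget follows a distribution $q$ on $V$, which is updated once per phase. This alone would react too slowly, because a good leader set could collect a very large score during one long phase. The rest of the budget therefore goes to *scouts*. These are intensities that learn on fixed time scales and are reset in every phase.

The parameters are
$$
h=1+\lceil\log_2P\rceil,\quad\eta=\min\Big\{1,\frac{\varepsilon^2k}{8h}\Big\},\quad G=6h\Big(3B+\frac{Dk\log_2(2n)}{\eta}\Big),\quad\alpha=\frac{\varepsilon}{2kG}.
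$$
There is one scout $w^{j,o}$ for each $0\le j<h$ and $o\in\{0,1\}$. In a phase that starts at round $a$, its *blocks* are the consecutive intervals of length $2^{j+1}$ beginning at round $a+o2^j$.

```
Algorithm Select-online-leaders
Input: k, K, D, ε          Output: leader sets S_1, S_2, ...
Initialization: q ← uniform distribution on V
for each phase, starting at the next round a
    w(v) ← εK/(4hn) for every scout w and node v
    for m = a, a+1, ...
        y_m ← (1−ε)Kq + (sum of the scouts)
        draw S_m from y_m as in Lemma 1(c), then observe round m
        if m−a+1 = P or Stop([a,m]) says yes, leave this loop
        for each scout w that has a block J ending at round m
            N ← Probe(J)
            w(v) ← w(v)(1 + η·min{1, βN_v/D}) for all v,
                unless the mass of w would exceed εK/(2h)
    N ← Probe([a,m−1])
    c_v ← min{1, βN_v/G} for all v
    q_v ← (1−α) q_v (1+εc_v)/(1+ε<q,c>) + α/n for all v
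```

The $2h$ scouts have total mass at most $\varepsilon K$, so every $y_m$ has mass at most $K$. They also give every node intensity at least $\varepsilon K/(2n)$. Since each $A_m$ is nonempty,
$$
\ell_T(y)\ge\frac{\varepsilon|T|}{2n}\quad\text{for every interval }T.\tag{6}
$$

**Theorem 3.** Let $1\le k\le K\le n$, $D\ge1$ and $\varepsilon\in(0,1/7]$. *Select-online-leaders* uses at most $K$ leaders per round. For every topology sequence fixed in advance, every interval $T$, and every $S$ with $|S|\le k$,
$$
\mathbf Ef_T\le\exp\big(R-(1-7\varepsilon)\Gamma_T(S)\big),\qquad R=O\big(Dk^2\varepsilon^{-3}\ln^4(nD/\varepsilon)\big).
$$
Each round takes $\mathrm{poly}(n,e^{D/\varepsilon})$ arithmetic operations and evaluations of matrices $\Phi_m(\cdot)$ from the last $P$ rounds.

Taking $K=k$ and $D=1$, applying (3) and rescaling $\varepsilon$ gives (1).

The proof uses two lemmas. Call a phase *accurate* if all subroutine calls in it meet their specifications. The body $U$ of an accurate phase satisfies $\ell_U(y)\le B+1$. The whole phase has exponent at least $B$, either by the specification of *Stop* or, if it lasts $P$ rounds, by (6).

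The first lemma shows that no leader set gets far ahead within a phase.

**Lemma 4.** If $U$ is the body of an accurate phase and $|S|\le k$, then $\Gamma_U(S)\le G$.

*Proof.* Fix a scout and consider its blocks $J\subseteq U$. The scout has a constant value $w_J$ on each block, and $w_J\le y_m$ there. Let $N^J$ be the probe of $J$, and let $\kappa_J$ be given by Lemma 2. The blocks are disjoint and number at most $P$. By (4) and Lemma 1(a),
$$
\sum_J\big(\kappa_J+\langle w_J,N^J\rangle\big)\le\ell_U(y)+1\le B+2\le2B.\tag{7}
$$
The update after $J$ adds mass at most $(\eta\beta/D)\langle w_J,N^J\rangle$. By (7), these amounts total at most $2\eta\beta/\varepsilon\le\varepsilon K/(4h)$. The initial mass is $\varepsilon K/(4h)$, so no update is skipped.

Put $c_{J,v}=\min\{1,\beta N^J_v/D\}$. Each coordinate of the scout grows by a factor of at most $2n$ during the phase. Since $1+x\ge2^x$ on $[0,1]$,
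$$
\sum_Jc_{J,v}\le\frac{\log_2(2n)}{\eta}\quad\text{for every }v.
$$
By (5),
$$
b_J(S)\le\min\Big\{D,\ \kappa_J+\beta\sum_{v\in S}N_v^J\Big\}\le\kappa_J+D\sum_{v\in S}c_{J,v}.
$$
Summing over $J$ gives $\sum_Jb_J(S)\le2B+Dk\log_2(2n)/\eta$. At most one further block of this scout meets $U$, and its score is at most $D\le B$. Hence the blocks of all $2h$ scouts that meet $U$ have total score at most $G/3$.

Now take any family of disjoint windows in $U$. For each window $I$, choose $j<h$ with $2^{j-1}<|I|\le2^j$. The blocks of scale $j$ have length $2^{j+1}$ and start every $2^j$ rounds, so one of them, say $J$, contains $I$. Assign $I$ to $J$. By Lemma 1(a), $b_I(S)\le b_J(S)$. Each block receives at most three windows, so the windows have total score at most $G$. ∎

Because of this bound, the probe can be truncated in the update of $q$ at no cost.

**Lemma 5.** Suppose an accurate phase with body $U$ changes $q$ to $q'$. For $|S|=k$,
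$$
(1-\varepsilon)\Gamma_U(S)\le\frac{B+3}{1-\varepsilon}+\frac G\varepsilon\sum_{v\in S}\ln\frac{q'_v}{q_v}.
$$

*Proof.* Let $N$ be the probe of $U$, with $\kappa$ from Lemma 2 and $c$ from the algorithm. Lemma 1(a), Lemma 1(b) and (5) give
$$
(1-\varepsilon)\Gamma_U(S)\le\ell_U\big((1-\varepsilon)\beta\mathbf 1_S\big)\le\kappa+(1-\varepsilon)\sum_{v\in S}\beta N_v.
$$
If $c_v<1$ for all $v\in S$, then $\beta N_v=Gc_v$ on $S$. Otherwise Lemma 4 gives $\Gamma_U(S)\le G\sum_{v\in S}c_v$. In both cases,
$$
(1-\varepsilon)\Gamma_U(S)\le\kappa+(1-\varepsilon)G\sum_{v\in S}c_v.\tag{8}
$$
Apply (4) with $w=(1-\varepsilon)Kq$ and use $KN_v\ge kGc_v$. This gives
$$
\kappa+kG\langle q,c\rangle\le\frac{B+2}{1-\varepsilon}.\tag{9}
$$
Finally, $\ln(1-\alpha)\ge-2\alpha$ and $\ln(1+\varepsilon c_v)\ge\varepsilon(1-\varepsilon)c_v$. The update rule therefore implies
$$
(1-\varepsilon)c_v\le\langle q,c\rangle+\frac1\varepsilon\Big(2\alpha+\ln\frac{q'_v}{q_v}\Big).
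$$
Multiply by $G$, sum over $v\in S$, and substitute in (8). The result follows from (9) and $2\alpha kG/\varepsilon=1$. ∎

*Proof of Theorem 3.* By monotonicity we may assume $|S|=k$.

*Accurate phases.* Suppose first that every phase meeting $T$ is accurate. Let $M$ phases lie entirely in $T$. At most two other phases meet $T$.

Each window either lies in the body of a phase or contains the last round of a phase. Each last round belongs to at most one window, whose score is at most $D$. Apply Lemma 4 to the phases only partly in $T$ and Lemma 5 to the $M$ others. The logarithms telescope, and $\alpha/n\le q_v\le1$ at all times. Thus
$$
\Gamma_T(S)\le M\Big(\frac{B+3}{(1-\varepsilon)^2}+D\Big)+R_0,\qquad R_0=\frac{2kG}{\varepsilon}\ln\frac n\alpha+2(G+D).
$$
We have $3+D\le4\varepsilon B$ and $(1-\varepsilon)^2/(1+4\varepsilon)\ge1-6\varepsilon$. Together with Lemma 1(a), these give
$$
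\ell_T(y)\ge MB\ge(1-6\varepsilon)\Gamma_T(S)-R_0.\tag{10}
$$

*Subroutine failures.* Put $R_1=R_0+PD$. Run the subroutines so that, conditionally on the past, each round contains a failed call with probability at most $\delta=e^{-R_1}/(2P)$. Let $F$ count the rounds with a failed call that lie within distance $P$ of $T$.

At most $F$ phases meeting $T$ are inaccurate, and each meets at most $P$ windows. Removing these phases leaves at most $F+1$ intervals, to each of which (10) applies. Therefore
$$
\ell_T(y)\ge(1-6\varepsilon)\Gamma_T(S)-R_0-R_1F.
$$
Averaging this inequality and (6) with weights $1-\varepsilon$ and $\varepsilon$ gives
$$
\ell_T(y)\ge(1-7\varepsilon)\Gamma_T(S)-R_0-R_1F+\frac{\varepsilon^2|T|}{2n}.
$$
Since $P\ge4n/\varepsilon^2$,
$$
\mathbf Ee^{R_1F}\le(1+\delta e^{R_1})^{|T|+2P}\le\exp\Big(1+\frac{\varepsilon^2|T|}{2n}\Big).
$$
Hence $\mathbf Ee^{-\ell_T(y)}\le\exp\big(1+R_0-(1-7\varepsilon)\Gamma_T(S)\big)$.

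*The actual error.* The intensities depend on the topologies and the simulation coins, but not on the leaders actually drawn. We may therefore condition on the intensities and apply Lemma 1(c). This proves the bound with $R=R_0+1+\ln n$.

Write $\Lambda=\ln(nD/\varepsilon)$. Then $h=O(\Lambda)$, $G=O(Dk\Lambda^3/\varepsilon^2)$ and $\ln(n/\alpha)=O(\Lambda)$, which gives the stated size of $R$. Each round makes $O(h)$ subroutine calls, and $\ln(1/\delta)$ is polynomial in $n$ and $B$. Lemma 3 gives the running time. ∎

## V. Convergence Rates for Classes of Topologies

As before, the topologies are independent of the algorithm's coins. The term $R$ is that of Theorem 3.

### A. Uniformly Convergent Networks

**Corollary 1.** Suppose some $S$ with $|S|\le k$ satisfies $f_I(S)\le Ce^{-\lambda|I|}$ for all intervals $I$, where $C\ge1$ and $0<\lambda\le1$.

(a) With $K=k$ and $D=1$,
$$
\mathbf Ef_T\le\exp\Big(R+1-\frac{(1-7\varepsilon)\lambda|T|}{4+2\ln C}\Big).
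$$

(b) With $D=\beta\ge(1+\ln(1+C))/\varepsilon$,
$$
\mathbf Ef_T\le\exp\big(R+\beta-(1-8\varepsilon)\lambda|T|\big).
$$

*Proof.* For (a), use windows of length $\lceil(1+\ln C)/\lambda\rceil\le(2+\ln C)/\lambda$. Each has $f_I(S)\le1/e$, so its score is at least $1/2$ by Lemma 1(d).

For (b), use windows of length $\lceil\beta/\lambda\rceil\le(\beta+1)/\lambda$. Each has score at least $\beta-\ln(1+C)\ge(1-\varepsilon)(\beta+1)$. In both cases, discard one incomplete window and apply Theorem 3. ∎

In (a) the algorithm knows none of $S$, $C$ and $\lambda$. By (b), if $C$ is bounded by a known polynomial in $n$, then $O(k\varepsilon^{-1}\log n)$ leaders recover almost the full rate, in polynomial time for fixed $\varepsilon$.

### B. Undirected Networks

For symmetric weights, the usual measure of speed is the smallest eigenvalue of $L_S(t)$. Let $\lambda_m(S)$ be its integral over round $m$.

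**Corollary 2.** Suppose $W(t)$ is symmetric for all $t$. Take $K=k<n$ and $D=(1+\ln n)/\varepsilon$. For every $S$ with $|S|\le k$,
$$
\mathbf Ef_T\le\exp\Big(R+D-(1-8\varepsilon)\Big(1-\frac1e\Big)\sum_{m\in T}\big(1-e^{-\lambda_m(S)}\big)\Big).
$$

*Proof.* Entrywise,
$$
0\le\Psi_m(\mathbf 1_S)\le e^{-1}\Phi_m(\emptyset)+(1-e^{-1})\Phi_m(S).
$$
The matrices $\Phi_m(\emptyset)$ and $\Phi_m(S)$ have spectral norms at most $1$ and $e^{-\lambda_m(S)}$. So $\Psi_m(\mathbf 1_S)$ has spectral norm at most $e^{-g_m}$, where $g_m=(1-1/e)(1-e^{-\lambda_m(S)})\le1$. Converting norms gives $\ell_I(\mathbf 1_S)\ge\sum_{m\in I}g_m-\ln n$.

End a window whenever its sum of the $g_m$ first reaches $D$. That sum is at most $D+1$, and the score is at least $D-\ln n\ge(1-\varepsilon)(D+1)$. Hence $\Gamma_T(S)\ge(1-\varepsilon)\big(\sum_{m\in T}g_m-D\big)$, and Theorem 3 applies. ∎

When every $\lambda_m(S)$ is small, the algorithm thus attains nearly a fraction $1-1/e$ of the integrated eigenvalue of $S$, up to the additive term. The running time is polynomial for fixed $\varepsilon$.

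### C. Unknown Topology Distribution

Suppose the rounds form a stationary ergodic sequence. By Lemma 1(a) and Kingman's subadditive ergodic theorem [20], $\ell_{[1,r]}(\beta\mathbf 1_S)/r$ converges almost surely to
$$
\bar\lambda(S)=\sup_{\tau\ge1}\frac1\tau\,\mathbf E\,\ell_{[1,\tau]}(\beta\mathbf 1_S).
$$
This is the decay rate of the error, averaged over leader outages, when each node of $S$ leads in each round independently with probability $1-e^{-\beta}$.

**Corollary 3.** Restart the algorithm at each round $2^j$, $j\ge0$, with $D=1/\varepsilon=7+j^{1/3}$. Round $m$ then costs $\mathrm{poly}(n)\,m^{o(1)}$ operations. For every stationary ergodic topology process, almost surely,
$$
\liminf_{r\to\infty}-\frac1r\ln f_{[1,r]}\ge\max_{|S|\le k}\bar\lambda(S).
$$

*Proof.* The cost follows from $e^{D/\varepsilon}=e^{O(1+j^{2/3})}$. Condition on the topologies, and let $T_j$ be the part of the $j$th run that lies in $[1,r]$. The runs use independent coins, $f$ is submultiplicative, and the additive terms of the runs sum to $o(r)$. By Theorem 3, Markov's inequality with a factor $r^2$, and the Borel–Cantelli lemma, almost surely
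$$
-\ln f_{[1,r]}\ge\sum_j(1-7\varepsilon_j)\Gamma_{T_j}(S)-o(r).
$$

Fix $\tau$. An interval of length $\tau$ has $\ell_I(\beta\mathbf 1_S)\le K\tau$, so the cap is inactive for such intervals in all late runs. By Birkhoff's theorem, the sum of $\ell_I(\beta\mathbf 1_S)$ over all intervals of length $\tau$ in $[1,r]$ is $r\,\mathbf E\,\ell_{[1,\tau]}(\beta\mathbf 1_S)+o(r)$.

These intervals split into $\tau$ families of disjoint windows, and one family carries at least a fraction $1/\tau$ of the sum. The restarts cut only $O(\log r)$ of its windows. Since $\varepsilon_j\to0$, the lower limit is at least $\mathbf E\,\ell_{[1,\tau]}(\beta\mathbf 1_S)/\tau$. Take the supremum over $\tau$ and $S$. ∎

## VI. Conclusion

We showed that leaders selected online can control the actual convergence error of a directed time-varying network whose topology is independent of the algorithm's choices. Up to an arbitrarily small loss in the exponent and an additive term independent of the horizon, each contraction $\gamma$ achieved by a fixed leader set becomes a contraction $1/e+(1-1/e)\gamma$. This conversion is optimal in polynomial time unless NP = RP.

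Three questions remain open. The additive term is quadratic in $k$, while our lower bound is linear. The algorithm is centralized, and we have neither optimized its constants nor tested it numerically. Finally, the analysis does not cover links that react to the selected leaders, as they do when the topology depends on the agent states.

## Appendix

This appendix proves the two lower bounds. All rounds have unit duration, and unspecified weights are zero.

*Proof of Theorem 1.* (a) Partition $V$ into triangles with unit symmetric weights, and choose $s$ uniformly at random. In round $r$ only, give every node outside the triangle of $s$ an additional weight $r$ on $s$.

If $s$ always leads, the errors of its two neighbors decay at rate $1$. A walk from any other triangle survives round $r$ with probability $e^{-r}$. Hence $f_{[1,r]}(\{s\})\le e^{-r}$.

Now run the algorithm from unit errors. The triangle of $s$ is unaffected by the other nodes. We claim that, between rounds, none of its nodes holds more than a share $\theta=(1+e^{-2})/2$ of its total error. This is true initially, and there are two kinds of rounds.

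- If the triangle contains no leader, its total error is preserved and its maximum does not increase.
- If it contains the leader, the reset keeps at least a share $1-\theta$ of the total. The sum of the two follower errors is then multiplied by $e^{-1}$, and their difference by $e^{-3}$.

The claim follows in both cases. A round of the second kind multiplies the total by at least $(1-\theta)/e\ge e^{-2}$. If $X$ counts these rounds, then $f_{[1,r]}\ge e^{-2X}$.

The sets $S_1,\dots,S_r$ are chosen before anything about $s$ is revealed, so $\mathbf EX\le3r/n$. Jensen's inequality gives $\mathbf Ef_{[1,r]}\ge e^{-6r/n}$ on average over $s$, and hence for some $s$.

(b) Choose $s_1,\dots,s_k$ independently and uniformly, and let $S=\{s_1,\dots,s_k\}$. In round $m$, every node other than $s_m$ has weight $\ln(2k)$ on $s_m$. Then $f_m(S)\le1/(2k)\le1/2$.

Put $S_0=\emptyset$. Since $s_m$ is independent of $S_m$ and $S_{m-1}$, the event that $s_m\notin S_m\cup S_{m-1}$ for all $m$ has probability at least $1-2k^2/n\ge1/2$. On this event, a walk from $s_k$ survives if it finishes its passage through each round $m$ at $s_m$. That has probability at least $(1-1/(2k))^k\ge1/2$. Thus $\mathbf Ef_{[1,k]}\ge1/4$ for some choice of the $s_m$. ∎

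*Proof of Theorem 2.* We use Feige's theorem [19, Section 5]. For every $\sigma>0$, given sets $C_1,\dots,C_d$ and an integer $k$, it is NP-hard to distinguish the following cases:

- some $k$ sets cover all elements;
- every $k$ sets cover at most a fraction $1-1/e+\sigma$ of the elements.

We may assume that $k\le d$ and that every element lies in some set.

*Construction.* Fix a small rational $\sigma<\gamma/5$, and a rational $\rho$ with $\gamma-2\sigma\le e^{-\rho}\le\gamma-\sigma$. Put $\Lambda=\lceil2\rho d/\sigma\rceil$. The network has one node for each set, and a reservoir $H$ of $\lceil2k(\rho+1/\sigma)/\sigma\rceil$ further nodes. Each element $\omega$ defines the following topology.

- The sets containing $\omega$ form a directed path with weights $\Lambda$.
- The last path node has weight $\Lambda/|H|$ on each reservoir node.
- Every node off the path has weight $\rho$ on the first path node.
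- Each reservoir node has weight $1/(\sigma|H|)$ on every other reservoir node.

Suppose $S$ is a cover of size $k$. From any start, the walk meets $S$ after at most two passages along the path and one exponential waiting time of rate $\rho$. The passages take total expected time at most $2d/\Lambda$. The waiting time is independent of them and has density at most $\rho$. Hence
$$
f_m(S)\le e^{-\rho}+2\rho d/\Lambda\le\gamma,
$$
and every sequence of these topologies is $\gamma$-contracting.

*A lower bound for any leader sets.* Let round $m$ use the element $\omega_m$, and put $S_0=\emptyset$. Consider the walk through round $m$ from a node of $H\setminus S_m$. Regard its moves inside $H$ as relocations, at rate $1/\sigma$, to a uniform node of $H$. Each of the following events has probability at most $\sigma$.

1. The walk neither relocates nor enters the path. This has probability at most $e^{-1/\sigma}$.
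2. The walk lands in $H\cap(S_m\cup S_{m-1})$. Landings in $H$ are uniform, and their expected number is at most $\rho+1/\sigma$.
3. The walk ends on the path. By the forward equation and induction along the path, each path node has probability at most $\rho/\Lambda$ at all times.

Outside these events, the walk ends in $H\setminus S_{m-1}$ and can meet $S_m$ only on the path. With probability $e^{-\rho}\ge\gamma-2\sigma$ it never enters the path.

Define $\varphi(S,\omega)=\gamma-5\sigma$ if some set in $S$ contains $\omega$, and $\varphi(S,\omega)=1-5\sigma$ otherwise. The walk avoids $S_m$ and ends in $H\setminus S_{m-1}$ with probability at least $\varphi(S_m,\omega_m)$. By (2) and the Markov property,
$$
f_{[1,r]}\ge\prod_{m=1}^r\varphi(S_m,\omega_m).\tag{11}
$$

Call a leader set *good* if its sets cover more than a fraction $1-1/e+\sigma$ of the elements. In the second case of Feige's theorem, no good set of size at most $k$ exists. To prove NP = RP, it therefore suffices to find a good set with constant probability whenever a cover of size $k$ exists.

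*Part (a).* Let $\bar\varphi(S)$ be the average of $\varphi(S,\omega)$ over all elements. If $S$ is not good, then
$$
\bar\varphi(S)\ge\gamma'':=1/e+(1-1/e)\gamma-6\sigma.
$$
Choose $\sigma$ so that $\gamma''>\gamma'$. Then choose $r$, polynomial in $n$, with $e^{p(n)}(\gamma')^r<\frac12(\gamma'')^r$.

Simulate the algorithm for $r$ rounds. After it outputs $S_m$, draw $\omega_m$ with probability proportional to $\varphi(S_m,\omega_m)$. Let $Q$ be the law of this simulation.

Let $\mathbf E$ refer instead to independent uniform elements. These do not depend on the algorithm's coins, so the assumed guarantee applies to them. By (11) and a change of measure,
$$
e^{p(n)}(\gamma')^r\ge\mathbf E\prod_m\varphi(S_m,\omega_m)=\mathbf E_Q\prod_m\bar\varphi(S_m)\ge(\gamma'')^r\,Q(\text{no }S_m\text{ is good}).
$$
The simulation therefore finds a good set with probability more than $1/2$.

*Part (b).* Simulate with independent uniform elements. Let $X_m=-\ln\varphi(S_m,\omega_m)$ if $S_m$ is not good, and let $X_m=0$ otherwise. The $X_m$ are bounded by a constant. For small enough $\sigma$, their conditional means given the past are at most $c'\ln(1/\gamma)$, for a constant $c'<c$.

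By Azuma's inequality, for some $r$ polynomial in $n$, the event
$$
\sum_{m\le r}X_m\ge cr\ln(1/\gamma)-p(n)
$$
has probability at most $1/4$. By (11), this event occurs whenever $f_{[1,r]}\le e^{p(n)}\gamma^{cr}$ and no $S_m$ is good. So a good set appears with probability at least $1/4$. ∎
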